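# Multi-Task Reinforcement Learning: An Exact Computational Threshold for Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated and multi-task reinforcement learning, agents in different environments seek one policy that maximizes their average return. We determine how close an efficient algorithm can get when the policy may use its entire history. Suppose that the transition kernels share a common part of mass $1-\varepsilon$, the rewards differ by at most $b$, and the effective horizon is $h$. With $x=h\varepsilon$, the threshold for the normalized loss is exactly
$$\Delta(x,b)=\frac{x(b+x)}{(1+x)^2}.$$
Every loss above $\Delta$ is attainable in polynomial time, also from Markov data with one round of communication. Under the exponential time hypothesis, every loss below $\Delta$ requires time $n^{h^{1-o(1)}}$ on inputs of length $n$, nearly the cost of exhaustive search. When heterogeneity is measured in total variation, the same threshold holds up to a factor $1+o(1)$ as $x\to0$.

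## 1 Introduction

We consider $N$ agents in different Markov decision processes (MDPs) who must agree on one policy. Doan [1] proposed local stochastic approximation (SA) as a common framework for this problem and for federated learning, and bounded the rate at which it finds the root of a sum of local operators under Markov sampling. In the multi-task application, however, the goal is a large average return, and the root of the summed Bellman operators need not deliver it. Later guarantees for the return contain an error floor that grows with the heterogeneity.

Such a floor could come from the algorithm, or from the restriction to stationary policies, since a policy with memory can infer which task it faces. We ask how much of the floor remains when both the algorithm and the policy are unrestricted.

1. The loss $\Delta+\eta$ is attainable in time polynomial in the input length, $h$ and $1/\eta$. The algorithm uses only the mean and the entrywise minimum of the tasks. Its policy remembers the initial state and two numbers (Theorem 1).
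2. Under the exponential time hypothesis (ETH), the loss $\Delta-\eta$ requires nearly exhaustive search. This holds for every $x>0$ and $b\in[0,1]$, and even when the algorithm only has to compete with stationary policies (Theorem 2).
3. Under the weaker total variation condition, a second algorithm matches the lower bound to leading order, including the constant (Theorem 3).
4. The first guarantee can be learned by local SA from one Markov trajectory per agent (Theorem 4).

### 1.1 Related works

The rates in [1] have since been improved to a linear speedup in $N$ [2], including for heterogeneous operators [3]. These results measure the distance to the root. For the return, Jin et al. [4] showed that averaged Q-iteration solves the averaged MDP, with an error bound of first order in the heterogeneity. Policy gradient methods reach stationary points [5], or the optimum up to a heterogeneity floor [6]. Labbi et al. [6] also showed that memory can strictly improve the return. Our two measures of heterogeneity are those of [7] and [6].

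The planning problem is also studied under the names multi-model MDP [8] and latent MDP [9]. It is NP-hard for Markov policies [8, 10] and PSPACE-hard for history-dependent policies [8]. See [11] for inapproximability in partially observed MDPs. These results do not require the tasks to be close. Golowich, Moitra and Rohatgi [12] give quasipolynomial algorithms and ETH lower bounds in the opposite regime, where observations are informative. To our knowledge, no exact threshold for history-dependent policies was known.

Several of our tools are borrowed. Theorem 1 uses Doeblin's splitting of a kernel. Theorem 3 uses a second-order expansion of the value, as in [13], and Maurey's sampling argument [14]. Theorem 2 starts from the parameterized PCP theorems of Guruswami et al. [15, 16]. It uses consistency between partial assignments as in [17] and short algebraic fingerprints in the spirit of [18], and it is partly inspired by the hardness of the Littlestone dimension [19]. The new ingredient is a way for the hidden task to check a policy that sees everything the environment stores, although the task affects only about $x$ of the $h$ transitions.

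## 2 Multi-task planning

Task $i$ has a kernel $P_i$, rewards $r_i(s,a)\in[0,1]$ and an initial distribution $\rho_i$. The tasks share finite sets $\mathcal S,\mathcal A$ and a discount factor $\gamma\in(0,1)$. The data are rational, and $n$ is their total encoding length.

A *policy* chooses each action, possibly at random, from the history of states and actions. When it is executed, it observes neither the task nor the rewards. The latter convention is immaterial if the tasks share their rewards.

Let $T$ be an independent random time with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and let $h=\mathbb E[T]=\gamma/(1-\gamma)$. The objective of [1], normalized to $[0,1]$, is
$$J(\pi)=\frac1N\sum_{i=1}^N\mathbb E^\pi_{P_i,\rho_i}\big[r_i(s_T,a_T)\big].$$
We write $J^*$ for its maximum over all policies and $J^*_{\rm stat}$ for its maximum over stationary policies. The *loss* of $\pi$ is $J^*-J(\pi)$.

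A policy can treat each initial state separately. For the upper bounds we therefore fix $s_0$, give task $i$ the posterior weight $\lambda_i\propto\rho_i(s_0)$, and drop the tasks of weight zero. Let $\mathbb E_i$ denote the average with these weights, and put
$$\bar P=\mathbb E_iP_i,\qquad \bar r=\mathbb E_ir_i,\qquad P_{\min}=\min_iP_i,\qquad r_{\min}=\min_ir_i,$$
where the minima are entrywise. Expectation in the averaged MDP $(\bar P,\bar r)$ is written $\bar{\mathbb E}^\pi$. A transition is a triple $y=(s,a,s')$, and $y_t=(s_t,a_t,s_{t+1})$.

For $\bar P(y)>0$, let $c_y=P_{\min}(y)/\bar P(y)$ and define
$$\Phi_y(z^0,z^1)=\big(c_yz^0,\;c_yz^1+(1-c_y)z^0\big).\tag{1}$$

> **Algorithm 1: Planning with the mean and the minimum**
>
> **Input:** the tasks, the initial state $s_0$ and an accuracy $\eta>0$.
>
> 1. The coordinator forms $\bar P,\bar r,P_{\min},r_{\min}$ and sets $G=\lceil 2h/\eta\rceil$.
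> 2. It builds an MDP on the pairs $(s,z)$, where $z\in\{0,1/G,\dots,1\}^2$ and $z^0+z^1\le1$. Action $a$ earns $z^0\bar r(s,a)+z^1r_{\min}(s,a)$. Then $s'\sim\bar P(\cdot|s,a)$, and $z$ becomes $\Phi_{(s,a,s')}(z)$ rounded down to the grid.
> 3. It returns an optimal policy of this MDP, started at $(s_0,(1,0))$.

To interpret the algorithm, call a transition of task $i$ *common* if it comes from $P_{\min}$, and *private* if it comes from $P_i-P_{\min}$. The policy cannot see these types. In the averaged MDP, $z^0$ and $z^1$ are the posterior probabilities of zero and of one private transition so far. The algorithm maximizes the reward that can be guaranteed before the second private transition.

## 3 Complexity analysis

We first show that Algorithm 1 loses at most $\Delta+\eta$, and then that no efficient method improves on $\Delta$. The last subsection treats total variation. We use one of the following assumptions, and always write $x=h\varepsilon$.

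**Assumption 1.** For all $s,a,i,j$, we have $\sum_{s'}P_{\min}(s'|s,a)\ge1-\varepsilon$ and $|r_i(s,a)-r_j(s,a)|\le b$.

**Assumption 2.** For all $s,a,i,j$, we have $\|P_i(\cdot|s,a)-P_j(\cdot|s,a)\|_{TV}\le\varepsilon$ and $|r_i(s,a)-r_j(s,a)|\le b$.

Here $\varepsilon,b\in[0,1]$. Assumption 1 says that $P_i=(1-\varepsilon)P_0+\varepsilon Q_i$ for some kernels $P_0,Q_i$. It implies Assumption 2, and the two coincide for $N=2$. Neither restricts the initial distributions. The proofs of all lemmas are in the Appendix.

### 3.1 Attaining the threshold

Let $z_0=(1,0)$ and $z_{t+1}=\Phi_{y_t}(z_t)$, without rounding, and set
$$U(\pi)=\bar{\mathbb E}^\pi\big[z_T^0\,\bar r(s_T,a_T)+z_T^1\,r_{\min}(s_T,a_T)\big].$$

**Lemma 1.** Under Assumption 1, every policy satisfies $0\le J(\pi)-U(\pi)\le\Delta(x,b)$.

**Theorem 1.** Under Assumption 1, Algorithm 1 runs in time $\mathrm{poly}(n,h,1/\eta)$ and returns a policy $\hat\pi$ with
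$$J(\hat\pi)\ge J^*-\Delta(x,b)-\eta.$$

**Remark 1.** The algorithm does not need to know $\varepsilon$ or $b$. Besides $s_0$, the policy stores two integers between $0$ and $G$, whatever the number of tasks.

*Proof.* Each $\Phi_y$ is a nonnegative linear map with column sums at most one. By induction, the rounded sequence $\hat z_t$ satisfies $\hat z_t\le z_t$ and $\|z_t-\hat z_t\|_1\le2t/G$. Define $\hat U$ as $U$ with $\hat z$ in place of $z$. Then $0\le U-\hat U\le2h/G\le\eta$.

Since $\hat z_t$ is a function of the history, $\hat\pi$ maximizes $\hat U$ over all policies. By Lemma 1, for every $\pi$,
$$J(\hat\pi)\ge\hat U(\hat\pi)\ge\hat U(\pi)\ge U(\pi)-\eta\ge J(\pi)-\Delta-\eta.$$
The MDP in step 2 has at most $|\mathcal S|(G+1)^2$ states and can be solved by linear programming. ∎

### 3.2 Hardness below the threshold

A *planner* is an algorithm that receives the instance and a history of length $t$ and returns an action. It thereby defines a policy, and we place no restriction on how that policy is represented.

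ETH states that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$. Randomized ETH states the same for randomized algorithms. A 2-CSP consists of variables over an alphabet $\Sigma$ and constraints on pairs of variables. Below, $f$ denotes a computable function that may change from line to line.

**Fact 1** ([15, 16]). Assume ETH. There is a constant $c_0>0$ such that, for every $\zeta\in(0,1)$, no algorithm with running time $f(k)|\Sigma|^{O(k^{1-\zeta})}$ distinguishes the following two cases for a 2-CSP with $k$ constraints.

- **Yes:** some assignment satisfies all the constraints.
- **No:** every assignment satisfies at most $(1-c_0)k$ constraints.

Time $f(k)|\Sigma|^{O(1)}$ is excluded in [15], and the almost linear exponent is from [16]. Both proofs are reductions from 3-SAT, so they cover randomized algorithms under randomized ETH.

Fix rational numbers $x>0$, $b\in[0,1]$ and $\delta\in(0,1)$. We turn a 2-CSP with variable set $Y$, where $|Y|\le2k$ and $|\Sigma|\ge2$, into a family of tasks. Choose $m$ with $(1-c_0)^m\le\delta/2$, and set
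$$h=\lceil2k/\delta^2\rceil+\lceil x\rceil,\qquad\gamma=\frac h{h+1},\qquad\varepsilon=\frac xh,\qquad T_0=(h+1)\lceil\ln(1/\delta)\rceil.$$
Then $\mathbb P(T\ge T_0)=\gamma^{T_0}\le\delta$.

**Lemma 2.** In time $f(k)$ one can find $m$-tuples of constraints $B_0,\dots,B_{h-1}$ such that every set of at most $(1-c_0)k$ constraints contains at most $\delta h$ of the tuples.

Put $B_t=B_{t\bmod h}$, and let $Y_t$ be the set of variables in $B_t$. A *label for time $t$* is an assignment $\ell:Y_t\to\Sigma$ that satisfies $B_t$. We may assume that labels exist for every $t$, since otherwise the CSP is unsatisfiable. Two labels are *consistent* if they agree on their shared variables.

Pairwise consistent labels extend to one assignment. In the No case, Lemma 2 therefore shows that any pairwise consistent family of labels for distinct times below $t$ has size at most
$$\delta h\lceil t/h\rceil\le\delta(t+h).\tag{2}$$

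Let $d=\lceil\sqrt{\log_2|\Sigma|}\rceil$, and let $q$ be the least prime with $q\ge(d+1)T_0^2/\delta$. Encode the symbols $\sigma\in\Sigma$ by distinct polynomials $p_\sigma(X,Z)$ over $\mathbb F_q$ of degree at most $d$ in each variable. Let $\mathcal P$ be the set of $Y$-indexed vectors of univariate polynomials over $\mathbb F_q$ of degree at most $d$. For a label $\ell$ for time $t$, let $p_\ell$ be the vector with entries $p_{\ell(j)}$ for $j\in Y_t$ and zero elsewhere.

**Tasks.** There is one task for each $(\alpha,\psi_0,\dots,\psi_{T_0-1})\in\mathbb F_q\times\mathcal P^{T_0}$. The element $\alpha$ is a secret evaluation point, and the $\psi_t$ are one-time pads.

**States.** A *signal* is a pair $(\beta,\xi)\in\mathbb F_q\times\mathcal P$. The ordinary states are the lists $(\beta_u,\xi_u)_{u<t}$ of $t<T_0$ signals, and every task starts at the empty list. There are also two absorbing states, *win* with reward one and *end* with reward zero. Lists of length $T_0$ are identified with *end*.

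**Actions.** At a list of length $t$, an action consists of a label $\ell$ for time $t$ and a *certificate* $(w_0,\dots,w_{t-1})\in\mathcal P^t$. We duplicate actions as needed to obtain a common action set. The action *catches* the task if there is some $u<t$ such that
$$\xi_{u,j}(\beta_v)-\psi_{u,j}(\beta_v)=w_{v,j}(\alpha)\qquad\text{for all }u\le v<t\text{ and }j\in Y_u.\tag{3}$$

**Rewards and transitions.** The reward is $b$ if the task is caught and zero otherwise. With probability $1-\varepsilon$ the step is common, and a uniform signal is appended to the list. With probability $\varepsilon$ the step is private. In that case a caught task moves to *win*, and any other task appends the signal
$$\big(\beta,\;p_\ell(\alpha,\cdot)+\psi_t\big),\qquad\beta\text{ uniform in }\mathbb F_q.$$

These tasks satisfy Assumption 1. The state does not store the labels. A private step records an encrypted fingerprint of the current label, and the policy cannot tell which step this was. To profit from it, the policy needs one certificate that fits many of its past labels.

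**Lemma 3.** In the Yes case, $J^*_{\rm stat}\ge\Delta(x,b)-\delta$.

**Lemma 4.** In the No case, $J^*\le(b+x)(1+3x)\delta$.

**Theorem 2.** Fix rational $x>0$ and $b\in[0,1]$, and let $\eta>0$ and $\zeta\in(0,1)$. Under ETH, no deterministic planner with running time $f(h)(n+t)^{O(h^{1-\zeta})}$ achieves
$$J\ge J^*_{\rm stat}-\Delta(x,b)+\eta\tag{4}$$
on all instances with $h\ge1$ that satisfy Assumption 1 with these $x$ and $b$. Under randomized ETH, the same holds for randomized planners.

**Remark 2.** In particular, no planner that is polynomial in $n,t,h$ achieves (4). This conclusion needs only [15]. Backward induction over all histories of length $O(h\log(1/\eta))$ has loss at most $\eta$ and takes time $n^{O(h\log(1/\eta))}$. Thus the complexity jumps at $\Delta$ from polynomial to nearly that of exhaustive search.

*Proof.* We have $|\mathcal P|\le q^{2k(d+1)}$ and $q\le f(k)(d+1)$. The numbers of tasks, states and certificates are therefore at most $2^{f(k)d\log(d+1)}$. Any fixed power of this quantity is at most $f(k)|\Sigma|$, because $(d-1)^2\le\log_2|\Sigma|$. There are at most $|\Sigma|^{2m}$ labels for each time. Hence $n\le f(k)|\Sigma|^{2m+1}$, and the instance can be built in time $f(k)\,\mathrm{poly}(n)$.

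Choose $\delta$ so that $(1+x)(1+3x)\delta\le\eta/3$. By Lemmas 3 and 4, a planner that satisfies (4) has $J\ge2\eta/3$ in the Yes case and $J\le\eta/3$ in the No case.

For a deterministic planner, the current list determines the whole history. So $|\mathcal S|$ calls determine its action at every list, and we can then compute $J$ exactly. For a randomized planner, we estimate $J$ from $O(\eta^{-2})$ simulated episodes of length $T_0$. Since $m$ is constant and $h=O(k)$, this separates the two cases in time $f(k)|\Sigma|^{O(k^{1-\zeta})}$, contradicting Fact 1. ∎

### 3.3 Heterogeneity in total variation

Theorem 2 applies unchanged under Assumption 2. Algorithm 1 does not, because $P_{\min}$ may vanish. We replace its two numbers by a short random list of past transitions.

Let $0<x\le1$ and $W=b+x$, and fix a rational $\kappa\in(0,1/2)$. Let $V_i^\pi(\omega)$ and $\bar V^\pi(\omega)$ be the normalized values of continuing $\pi$ from a history $\omega$, in task $i$ and in the averaged MDP. Let $\bar V^*$ be the optimal normalized value of the averaged MDP, and put $\bar J(\pi)=\bar V^\pi(s_0)$. Define
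$$g_i=r_i-\bar r+h(P_i-\bar P)\bar V^*,\qquad\phi_y(i)=\frac{P_i(y)}{\bar P(y)}-1,$$
$$R(\pi)=\bar{\mathbb E}^\pi\sum_{u<T}\mathbb E_i\big[\phi_{y_u}(i)\,g_i(s_T,a_T)\big].$$
Both $g_i$ and $\phi_y(i)$ have mean zero over $i$. By Assumption 2, at every $(s,a)$,
$$|g_i-g_j|\le W,\qquad|g_i|\le W,\qquad\sum_{s'}\bar P(y)\,\mathbb E_i|\phi_y(i)|\le2\varepsilon.\tag{5}$$
Call $\pi$ *$\Lambda$-good* if $\bar V^\pi(\omega)\ge\bar V^*(s)-\Lambda W$ for every history $\omega$, where $s$ is its last state.

**Lemma 5.** Some optimal policy is 2-good. Every $\Lambda$-good policy satisfies
$$|J(\pi)-\bar J(\pi)-R(\pi)|\le4(\Lambda+1)x^2W.$$

Set $K_y=\mathbb E_i|\phi_y(i)|/\kappa\le2/\kappa$. Define $v_y\in\mathbb R^{N+2}$ as follows. Its coordinate $v_y(i)$ is $\phi_y(i)$ clipped to $[-K_y,K_y]$, and its last two coordinates are $v_y^\pm=\mathbb E_i(\pm\phi_y(i)-K_y)_+$. All its coordinates are at most $K_y$ in absolute value. For $v\in\mathbb R^{N+2}$, put
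$$\Gamma(v;s,a)=\mathbb E_i[v(i)g_i(s,a)]+v^+\min_ig_i(s,a)-v^-\max_ig_i(s,a).$$

Mark each observed transition $y$ with probability $p_y=\min\{1,K_y/(\kappa^3x)\}$, and keep the first $L=\lceil\kappa^{-6}\rceil$ marked transitions. The marks are part of the history. Let $\hat v_t$ be the sum of $v_y/p_y$ over the transitions kept before time $t$, and let $\hat R(\pi)=\bar{\mathbb E}^\pi\,\Gamma(\hat v_T;s_T,a_T)$.

**Lemma 6.** Every policy satisfies $-17\kappa xW\le R(\pi)-\hat R(\pi)\le(1+19\kappa)xW$.

**Theorem 3.** For every rational $\eta\in(0,1)$ there is a constant $C$ such that, under Assumption 2, one can compute in time $n^C$ a policy $\hat\pi$ with
$$J(\hat\pi)\ge J^*-(1+\eta+Cx)\,x(b+x).$$

**Remark 3.** Together with Theorem 2, this shows that under randomized ETH the threshold for total variation is $(1+o(1))\,x(b+x)$ as $x\to0$, uniformly in $b$.

*Proof.* If $x=0$, the problem given $s_0$ is an ordinary MDP. If $x>1$, the bound is trivial. Otherwise take $\kappa=\eta/36$.

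Consider the MDP whose state consists of $s$ and the kept list. Its dynamics are $\bar P$ followed by marking, and its reward is $\bar r+\Gamma(\hat v;\cdot)$. It has size $n^{O(L)}$. Let $\hat\pi$ be optimal from all of its states, so that $\hat\pi$ maximizes $\bar J+\hat R$.

The coordinates of $v_y/p_y$ are at most $\max\{K_y,\kappa^3x\}\le2/\kappa$ in absolute value, so $|\Gamma(\hat v;\cdot)|\le6LW/\kappa$. Comparing $\hat\pi$ with an optimal policy of the averaged MDP shows that $\hat\pi$ is $(12L/\kappa)$-good. Applying Lemmas 5 and 6 to $\hat\pi$ and to a 2-good optimal policy gives
$$J^*-J(\hat\pi)\le(1+36\kappa)xW+(16+48L/\kappa)x^2W.\qquad∎$$

## 4 Applications

### 4.1 Local stochastic approximation with Markov data

Suppose that agent $i$ knows $\rho_i$ but not its MDP. During training it observes one trajectory, with rewards, under a fixed behavior policy. Assume that its state-action chain is ergodic and that every stationary probability is at least $\mu>0$. Assume also that after $\tau$ steps the chain is within $\mu/2$ of stationarity in total variation, from every starting point. For $\eta,\delta\in(0,1)$, set
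$$M=\Big\lceil\frac{8(1+h)^2|\mathcal S|^2}{\eta^2}\ln\frac{4N|\mathcal S|^2|\mathcal A|}{\delta}\Big\rceil,\qquad H=\tau\Big\lceil\frac{16M}\mu\Big\rceil+1.$$

On its $j$-th visit to $(s,a)$, for $j\le M$, the agent records the reward, observes the next state $s'$ and takes the local SA step
$$\theta_i(\cdot|s,a)\leftarrow\theta_i(\cdot|s,a)-\tfrac1j\big(\theta_i(\cdot|s,a)-e_{s'}\big),$$
where $e_{s'}$ is the unit vector at $s'$. After $H$ local steps it uploads $\theta_i,r_i,\rho_i$. The coordinator applies Algorithm 1 to the estimated tasks with accuracy $\eta/2$.

**Theorem 4.** Under Assumption 1, with probability at least $1-\delta$, the resulting policy has loss at most $\Delta(x,b)+\eta$.

**Remark 4.** The bound has no $N$-fold speedup, because the algorithm takes a minimum over the agents' estimates. Its floor $\Delta$ is optimal among polynomial-time learners under randomized ETH, since samples can be simulated from the instance. To make the tasks of Theorem 2 ergodic, add a jump to a uniform state with probability $\nu/h$ for a small constant $\nu$, and use uniform behavior. This preserves Assumption 1, changes every return by at most $\nu$, and makes $\tau$ and $1/\mu$ polynomial in $n$ and $h$.

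*Proof.* At the times $\tau,2\tau,\dots$, a given pair is visited with conditional probability at least $\mu/2$. By the Chernoff bound, it receives fewer than $M$ visits with probability at most $e^{-M}$. The successors of its first $M$ visits are independent draws from $P_i(\cdot|s,a)$.

Put $\zeta=\eta/(4(1+h)|\mathcal S|)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all pairs receive $M$ visits and all entries of all $\theta_i-P_i$ are at most $\zeta$ in absolute value.

On this event, the estimated tasks satisfy Assumption 1 with $\min\{1,\varepsilon+|\mathcal S|\zeta\}$ in place of $\varepsilon$. By coupling, each policy's estimated return is within $h|\mathcal S|\zeta/2$ of its true return. Since $0\le\partial\Delta/\partial x\le1$, Theorem 1 bounds the loss by $\Delta+2h|\mathcal S|\zeta+\eta/2\le\Delta+\eta$. ∎

### 4.2 Distributed Q-learning

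The distributed Q-learning method of [1] need not reach the threshold, even in the limit. Take one state, two actions and tabular features, with $r_1=(b,3b/4)$ and $r_2=(0,3b/4)$. Let the two behavior policies choose the first action with probabilities $0.9$ and $0.1$.

The summed operator weights rewards by visit frequency, so its root values the immediate rewards at $0.9b$ and $0.75b$. The greedy policy takes the first action and loses $b/4$, whereas $\Delta(0,b)=0$. Theorem 4 removes this excess loss. Theorem 2 shows that the remaining worst-case loss $\Delta$ also applies to recurrent policies, task inference and every other polynomial-time method.

The model of [1] also allows different discount factors $\gamma_i$. To cover this, set $\gamma=\max_i\gamma_i$ and send task $i$ to an absorbing zero-reward state with probability $1-\gamma_i/\gamma$ at each step. Theorem 1 then applies with $1-\varepsilon$ replaced by $(1-\varepsilon)\min_i\gamma_i/\gamma$.

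## 5 Concluding remark

When the kernels share a common part, $x(b+x)/(1+x)^2$ is the exact limit of efficient multi-task reinforcement learning under ETH, whatever policy class is used. Under total variation we have identified the limit only to leading order in $x$. It remains open to find that limit for all $x$, and to attain $\Delta$ with an $N$-fold saving in samples.

## A Proofs of Lemmas 1–6

We use one calculation twice. Let $E_t$ count the successes among the first $t$ of a sequence of independent Bernoulli($\varepsilon$) trials. Then
$$\mathbb P(E_T\ge1)=\sum_{u\ge0}(1-\varepsilon)^u\varepsilon\gamma^{u+1}=\frac x{1+x}.$$
Since $T$ is memoryless, $\mathbb P(E_T\ge2)$ is the square of this number. Therefore
$$b\,\mathbb P(E_T\ge1)+(1-b)\,\mathbb P(E_T\ge2)=\Delta(x,b).\tag{6}$$

### A.1 Proof of Lemma 1

Draw a task $I$ with law $\lambda$ and run $\pi$. Let transition $y$ occur as a common transition with probability $P_{\min}(y)$, and as a private one with probability $P_I(y)-P_{\min}(y)$. Let $E'_t$ count the private transitions among the first $t$.

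Fix a history through action $a_t$, and let $\Pi$ be the product of its action probabilities. The probability of this history together with $I=i$ and $E'_t=0$ is $\lambda_i\Pi\prod_{u<t}P_{\min}(y_u)$. Its probability together with $E'_t=1$ is
$$\Pi\sum_{u<t}\big(\bar P(y_u)-P_{\min}(y_u)\big)\prod_{v<t,\;v\ne u}P_{\min}(y_v),$$
because each summand has only one factor that depends on the task.

In the averaged MDP the history has probability $\Pi\prod_{u<t}\bar P(y_u)$. By (1), the two probabilities above are $\lambda_iz_t^0$ and $z_t^1$ times this number. Hence
$$U(\pi)=\mathbb E\big[r_I(s_T,a_T)\mathbf 1\{E'_T=0\}+r_{\min}(s_T,a_T)\mathbf 1\{E'_T=1\}\big].$$
It follows that
$$0\le J(\pi)-U(\pi)\le b\,\mathbb P(E'_T\ge1)+(1-b)\,\mathbb P(E'_T\ge2).$$
Each step is private with conditional probability at most $\varepsilon$, so $E'_t$ is stochastically dominated by $E_t$. Now apply (6). ∎

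### A.2 Proof of Lemma 2

Choose the $h$ tuples independently and uniformly. A fixed set of at most $(1-c_0)k$ constraints contains each tuple with probability at most $\delta/2$. By Hoeffding's inequality, it contains more than $\delta h$ of them with probability at most $e^{-h\delta^2/2}\le e^{-k}$. There are at most $2^k$ such sets, so suitable tuples exist. Exhaustive search finds them in time depending only on $k$ and the fixed constants. ∎

### A.3 Proof of Lemma 3

Let $\sigma:Y\to\Sigma$ satisfy all the constraints. At a list of length $t$, play the restriction of $\sigma$ to $Y_t$ and the certificate $w_{v,j}=p_{\sigma(j)}(\cdot,\beta_v)$. This policy is stationary.

Suppose that step $u$ is private and does not lead to *win*. At every later list, both sides of (3) for this $u$ equal $p_{\sigma(j)}(\alpha,\beta_v)$. So the task is caught from then on, and the next private step leads to *win*.

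Continue to toss the $\varepsilon$-coins after absorption. For $t<T_0$, the reward is at least $b$ if $E_t\ge1$, and it equals one if $E_t\ge2$. The claim follows from (6) and $\mathbb P(T\ge T_0)\le\delta$. ∎

### A.4 Proof of Lemma 4

Fix any policy and draw the task uniformly. Let $e_t$ be the indicator that step $t$ is private.

*Step 1: removing the winning state.* Define an auxiliary process in which every private step appends its signal, whether or not the task is caught. Use the same randomness in both processes, so that they agree until the real one wins. Let $\mathcal C_t$ be the event that the auxiliary process catches the task at time $t$, with $\mathcal C_t=\emptyset$ for $t\ge T_0$.

The real reward at time $t$ is at most $b\mathbf 1_{\mathcal C_t}+\sum_{u<t}e_u\mathbf 1_{\mathcal C_u}$, and $e_u$ is independent of $\mathcal C_u$. Thus
$$J\le b\,\mathbb P(\mathcal C_T)+\varepsilon\sum_{u\ge0}\gamma^{u+1}\mathbb P(\mathcal C_u)=(b+x)\,\mathbb P(\mathcal C_T).\tag{7}$$
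The rest of the proof concerns the auxiliary process. Its *view* is the sequence of all its signals and actions.

*Step 2: the view hides the secret.* Condition on $\alpha$, on all the coins $(e_u)$, and on the view through the action at time $t$. The pad $\psi_t$ has not yet been used, so the next signal is uniform whatever the value of $e_t$. This has two consequences. The view is independent of $(\alpha,(e_u))$, and $\beta_t$ is uniform given the view through the action at time $t$. In addition, given $e_u=0$, the pad $\psi_u$ is independent of the view and of $\alpha$.

*Step 3: catching requires a valid certificate.* Fix $t<T_0$. Let $w$ be the certificate played at time $t$, and let $\ell_u$ be the label played at time $u$. Call $u<t$ *certified* if the polynomial identities
$$p_{\ell_u(j)}(\cdot,\beta_v)=w_{v,j}\qquad\text{for all }u\le v<t\text{ and }j\in Y_u\tag{8}$$
hold. This property depends only on the view.

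If $e_u=0$, a single equation of (3) holds with probability $1/q$, because $\psi_{u,j}(\beta_u)$ is uniform. If $e_u=1$, then (3) is (8) evaluated at $\alpha$. For an uncertified $u$, this holds for at most $d$ values of $\alpha$. Let $Z_t$ be the number of certified times. By Step 2 and a union bound over $u$,
$$\mathbb P(\mathcal C_t)\le\varepsilon\,\mathbb E[Z_t]+\frac{t(d+1)}q\le\varepsilon\,\mathbb E[Z_t]+\delta.\tag{9}$$

*Step 4: certified labels are consistent.* Suppose that $u<v$ and that $\ell_u,\ell_v$ are inconsistent. Let $j$ be the first shared variable on which they differ. Then $p_{\ell_u(j)}-p_{\ell_v(j)}$ is a nonzero polynomial, fixed before $\beta_v$ is drawn. One of its coefficients in $X$ is a nonzero polynomial in $Z$ of degree at most $d$. Hence
$$p_{\ell_u(j)}(\cdot,\beta_v)=p_{\ell_v(j)}(\cdot,\beta_v)$$
has conditional probability at most $d/q$. Outside an event of probability at most $T_0^2d/q\le\delta$, this equality fails for every inconsistent pair.

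If $u<v$ are both certified, then (8) shows that both sides equal $w_{v,j}$. So, outside the exceptional event, the certified labels are pairwise consistent, and (2) gives $Z_t\le\delta(t+h)$. Since always $Z_t\le t$, we obtain $\mathbb E[Z_t]\le\delta(2t+h)$.

Averaging (9) over $T$ gives $\mathbb P(\mathcal C_T)\le3\delta\varepsilon h+\delta=(1+3x)\delta$. Substituting this into (7) proves the lemma. ∎

### A.5 Proof of Lemma 5

Subtract the Bellman equations of $V_i^\pi$ and $\bar V^\pi$ and iterate. With time counted from $\omega$, this gives
$$V_i^\pi(\omega)-\bar V^\pi(\omega)=\bar{\mathbb E}^\pi_\omega\Big[\big(r_i-\bar r+h(P_i-\bar P)V_i^\pi\big)(\omega_T,a_T)\Big].\tag{10}$$
Inside the expectation, $V_i^\pi$ is evaluated at the one-step extensions of $\omega_T$ and averaged over the next mark. In particular, $|V_i^\pi-\bar V^\pi|\le W$.

The discounted belief MDP has finitely many actions, so there is a policy that is optimal for the posterior at every history that is possible in some task. At such a history, its posterior value is at least that of an optimal policy of the averaged MDP, and hence at least $\bar V^*(s)-W$. Its value in the averaged MDP is therefore at least $\bar V^*(s)-2W$. At all other histories, let it act optimally for the averaged MDP. This policy is optimal and 2-good.

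Now let $\pi$ be $\Lambda$-good, so that $|V_i^\pi-\bar V^*|\le(\Lambda+1)W$. Replacing $V_i^\pi$ by $\bar V^*$ on the right of (10) gives
$$\big|V_i^\pi(\omega)-\bar V^\pi(\omega)-\bar{\mathbb E}^\pi_\omega\,g_i(s_T,a_T)\big|\le2(\Lambda+1)xW.\tag{11}$$
Next average (10) over $i$ at the initial state. Since $\mathbb E_i\phi_y(i)=0$,
$$J(\pi)-\bar J(\pi)=\sum_{u\ge0}\gamma^{u+1}\,\bar{\mathbb E}^\pi\,\mathbb E_i\Big[\phi_{y_u}(i)\big(V_i^\pi-\bar V^\pi\big)(\omega_{u+1})\Big].$$
Insert (11) at $\omega_{u+1}$. The main term is $R(\pi)$. By (5), the error is at most $h\cdot2\varepsilon\cdot2(\Lambda+1)xW=4(\Lambda+1)x^2W$. ∎

### A.6 Proof of Lemma 6

*Clipping.* At any state-action pair,
$$\mathbb E_i[\phi_y(i)g_i]-\Gamma(v_y)=\mathbb E_i\big[(\phi_y(i)-K_y)_+(g_i-\min_jg_j)\big]+\mathbb E_i\big[(-\phi_y(i)-K_y)_+(\max_jg_j-g_i)\big].$$
By (5), this lies between $0$ and $(v_y^++v_y^-)W$.

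By Markov's inequality, the tasks with $|\phi_y(i)|\le K_y$ have weight at least $1-\kappa$. Counting only the pairs $i,j$ of which exactly one is such a task, we get
$$\mathbb E_i\mathbb E_j|\phi_y(i)-\phi_y(j)|\ge2(1-\kappa)(v_y^++v_y^-).$$
After we multiply by $\bar P(y)$ and sum over $s'$, the left side is at most $2\varepsilon$ by Assumption 2. With $v_{<t}=\sum_{u<t}v_{y_u}$, it follows that
$$0\le R(\pi)-\bar{\mathbb E}^\pi\,\Gamma(v_{<T};s_T,a_T)\le\frac{xW}{1-\kappa}\le(1+2\kappa)xW.\tag{12}$$

*Sampling.* Put $\|v\|=\mathbb E_i|v(i)|+|v^+|+|v^-|$, so that $|\Gamma(v;s,a)|\le W\|v\|$ for all $s,a$. By (5), $\sum_{s'}\bar P(y)K_y\le2\varepsilon/\kappa$.

Let $\tilde v_t$ be the sum of $v_y/p_y$ over all transitions marked before time $t$. Under every policy, each coordinate of $\tilde v_t-v_{<t}$ is a martingale. Given the past and the transition $y$, its increment has variance at most $\kappa^3xK_y$. Its second moment at time $T$ is thus at most $h\cdot\kappa^3x\cdot2\varepsilon/\kappa=2\kappa^2x^2$. Hence
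$$\bar{\mathbb E}^\pi\|\tilde v_T-v_{<T}\|\le3\sqrt2\,\kappa x\le5\kappa x.$$

*Overflow.* The expected number of marks before time $u$ is at most $2u\varepsilon/(\kappa^4x)$. So the list is full at that time with probability at most $2\kappa^2u\varepsilon/x$. Given the past, the next increment of $\tilde v$ has expected norm at most $6\varepsilon/\kappa$. Since $\sum_uu\gamma^{u+1}=h^2$,
$$\bar{\mathbb E}^\pi\|\tilde v_T-\hat v_T\|\le\sum_{u\ge0}\gamma^{u+1}\,\frac{2\kappa^2u\varepsilon}x\cdot\frac{6\varepsilon}\kappa=12\kappa x.$$

Thus replacing $v_{<T}$ by $\hat v_T$ in (12) changes the expectation by at most $17\kappa xW$, which proves the lemma. ∎
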